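\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{Lmm}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Dfn}{Definition}
\newtheorem{Crl}{Corollary}

\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\Size}{\mathrm{Size}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\Sel}{\mathrm{Sel}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\conv}{\mathrm{conv}\,}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{The existence of a perfectly secure one-shot key relay protocol is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the key relay protocol (KRP), each edge of a graph supplies one secret random bit, and the nodes turn these bits into keys for distant users by public discussion.
This discussion is what distinguishes the KRP from secure network coding (SNC).
We ask how much of it a KRP can need, in the one-shot setting with exact agreement, perfect secrecy against a given family of wiretap sets, and arbitrary private coins.
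The answer is that there is no computable bound.
From any two-counter machine we construct a network that has a secure KRP if and only if the machine halts.
If it halts after $T$ steps, every secure KRP makes at least $2^T$ announcements with probability at least $0.99$.
Hence the existence of a secure KRP is undecidable, although that of a secure SNC scheme is decidable, and no algorithm can tell whether the KRP has an advantage over SNC on a given network.
The same holds for a single user pair that wants a key of a prescribed length.
\end{abstract}

\section{Introduction}

A quantum key distribution (QKD) link gives a secret key to two nodes that are not too far apart.
A network of such links serves more distant users through a key relay protocol (KRP), in which the nodes combine their link keys by talking over public channels.
Kato, Fujiwara, and Tsurumaru \cite{KFT} formalized the KRP on an arbitrary undirected graph and compared it with secure network coding (SNC) \cite{CY}.
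This paper studies the resource that separates the two, namely the public discussion.

In the one-shot model of Ref. \cite{KFT}, an edge yields a single secret bit, while the public channels may be used any number of times.
It is shown there that the KRP is equivalent to SNC with public channels added, and that some network has a secure KRP but no secure SNC scheme without them.
Ando et al. \cite{Ando} recently found further separations, for a key common to several terminals.
They also proved two results that limit the role of the discussion:
1) a linear KRP for a common key can be replaced by one in which every node speaks once, and
2) for one user pair and a one-symbol key, linear KRPs are as good as any.
In case 2), existence is a matter of graph connectivity, as Mizuki, Nakayama, and Sone \cite{MNS} had shown for bits.

How long, then, can the discussion have to be for a general KRP?
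One might expect a simple bound in terms of the graph.
The players start from $|E|$ uniform bits, they must end with uniform bits, and the problem contains neither a real parameter nor an adjustable alphabet.
We show that no computable bound exists (Table \ref{table:summary}).
Throughout, we work in the one-shot setting, with perfect security against a passive adversary whose possible wiretap sets are part of the input, and with arbitrary private coins.

We obtain this in two steps.
First, we show that key relay can encode any problem of the following geometric type: steer a martingale in $\mathbb R^n$, one coordinate at a time, into a given finite union of rational polytopes.
Every secure KRP on the network that we build, however it is designed, performs such a martingale with one step per announcement (Theorem \ref{thm:walk}).

Second, we choose the target so that the martingale must run a given two-counter machine until it halts.
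A machine with running time $T$ forces $2^T$ announcements with probability at least $0.99$ (Theorem \ref{thm:machine}).
One user pair with a long enough key suffices for this (Theorem \ref{thm:single}).
It follows that the existence of a secure KRP is undecidable, and so is the advantage of the KRP over SNC (Corollary \ref{crl:undecidable}).

\begin{table*}[htb]
\caption{One-shot perfect security for one user pair, with one secret bit per edge and given wiretap sets.}
\label{table:summary}
\begin{center}
\begin{tabular}{c|cccc}
 & Conventional SNC & Linear KRP & KRP, one-bit key & KRP, key of a given length\\
\hline
Announcements needed & None & At most one per node & At most one per node & No computable bound\\
Existence of a secure scheme & Decidable & Decidable & Decidable & Undecidable\\
Source & Section \ref{sec:crl} & Ref. \cite{Ando} & Refs. \cite{Ando,MNS} & Theorems \ref{thm:machine} and \ref{thm:single}
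\end{tabular}
\end{center}
\end{table*}

The closest earlier results are of two kinds.
Undecidability is known for vector linear network coding, through the work of K\"uhne and Yashfe \cite{KY}, and for general network coding, through that of Li \cite{Li1,Li2}.
These results depend on alphabets of unbounded size; network coding with fixed alphabets is decidable \cite{Li1}.
Here all local keys are single bits.
We borrow from Ref. \cite{Li1} the idea of building gates that enforce relations up to relabeling.

In secure two-party computation, Basu et al. \cite{BKMN1,BKMN2} described protocols geometrically, and found for every $r$ a randomized function on fixed alphabets that needs $r$ rounds.
There the probabilities that define the function are part of the input.
A KRP has no such input, and our main task is to make it out of the graph and the wiretap sets.
The view of a conversation as a martingale that moves one coordinate at a time is due to Aumann and Hart \cite{AH}.

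\section{Key relay protocol (KRP)}

\subsection{Motivation and examples}

Suppose that two users are joined through a relay, and that the two edges supply bits $r_1$ and $r_2$.
Once the relay announces $r_1\oplus r_2$, both users know $r_1$ and a listener does not.
Linear announcements of this kind soon run out, since each useful one removes a dimension from the space of possible local keys.

Announcements can also be noisy.
Take a triangle, and let a node announce the parity of its two local keys with a small bias toward the true value.
This changes everybody's estimate of the parity slightly, and the estimate can be changed again as often as one likes.
Such announcements seem to have no bearing on perfectly uniform keys.
We will see that they can be indispensable.

\subsection{Formal definition of the KRP}

We follow Ref. \cite{KFT}.

\subsubsection{Setting}
A {\it network} consists of a connected undirected graph $G=(V,E)$, user pairs $(u_i^1,u_i^2)$ with $i=1,\dots,n_{\rm pair}$, and a nonempty list ${\cal E}^{\rm adv}$ of wiretap sets $W\subset E$.
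Parallel edges are allowed; Theorem \ref{thm:single} removes them.
The two ends of each edge $e$ receive a uniform bit $r[e]$, its {\it local key}.
Each node also has private randomness of any distribution.
All local keys and private random variables are independent.
For $W\subset E$ we write $r[W]$ for the list of local keys on $W$.

\subsubsection{Key relay protocol}

\begin{Dfn}[Discussion and KRP]
A discussion on $G$ is a sequence of announcements, heard by everybody.
The transcript so far determines whether the discussion is complete and, if not, which node speaks next.
An announcement is a finite bit string that the speaker computes from its local keys, its private randomness, and the transcript.
The discussion must be completed with probability one.
It is finite if only finitely many transcripts have positive probability.

A KRP is a discussion after which each user $u_i^j$ outputs a bit $k_i^j$.
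\end{Dfn}

\subsubsection{Security criteria}

\begin{Dfn}[Security of the KRP]
A KRP is secure if $k_i^1=k_i^2=:k_i$ with probability one for all $i$, and if, for every $W\in{\cal E}^{\rm adv}$, the vector $k=(k_i)_i$ is uniform and independent of the pair formed by the complete transcript and $r[W]$.
\end{Dfn}

For a single user pair that wants a key of $\ell$ bits, we use the same definitions with $k\in\{0,1\}^\ell$.

\subsection{Notes on the definition}

\subsubsection{Announcements vs. public channels}
In Ref. \cite{KFT} a public message travels along one edge and is seen by the adversary.
Such a message can be treated as an announcement, and an announcement can be forwarded along a spanning tree.
Thus the two descriptions agree on the existence of a secure KRP, and our lower bounds apply to the number of uses of public channels.

\subsubsection{Conditioning on the transcript}
We consider only transcripts of positive probability.
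When a transcript is fixed, all distributions are conditioned on it, all identities hold with probability one, and ``constants'' may depend on it.
For bits $x,y$ we write $x\doteq y$ if $x\oplus y$ is a constant, and we put $\hat x=(-1)^x$.

Let $\partial U$ be the set of edges between $U\subset V$ and its complement.
The {\it data} of $U$ are the local keys and the private randomness of its nodes.
The following fact is standard.

\begin{Lmm}[Cut property]
\label{lmm:cut}
Fix a transcript $\tau$, complete or not.
Given $r[\partial U]$, the data of $U$ and the data of $V\setminus U$ are independent.
In particular:
\begin{itemize}
\item[a)] A random variable that can be computed from the data of $U$, and also from those of $V\setminus U$, is a function of $r[\partial U]$.
\item[b)] If $v$ speaks after $\tau$, the distribution of its announcement given $r[E]$ depends only on $r[\partial v]$.
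\end{itemize}
\end{Lmm}

\begin{proof}
Given $r[\partial U]$, the two sets of data are independent before the discussion.
The event that $\tau$ occurs is the intersection of one condition on each of them, so conditioning on it preserves independence.
Item a) follows because a variable independent of itself is constant, and b) follows by taking $U=\{v\}$.
\end{proof}

\section{Main results: How much public discussion the KRP needs}

\subsection{Definition of walks}

We call $S\subset\mathbb R^n$ {\it polyhedral} if it is a finite union of bounded polytopes, each given by non-strict linear inequalities with rational coefficients.

\begin{Dfn}[Walk]
A walk from $q^0\in\mathbb R^n$ to $S$ is a rooted tree in which every vertex has a position in $\mathbb R^n$, and every vertex other than a leaf has a strictly positive probability distribution on its at most countably many children, such that:
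\begin{enumerate}
\item The root is at $q^0$, the leaves are in $S$, and the set of positions is bounded.
\item Every vertex other than a leaf is at the mean of the positions of its children, and there is one coordinate outside which all of them agree with it.
\item The random path from the root reaches a leaf with probability one.
\end{enumerate}
\end{Dfn}

\subsection{The KRP can be forced to perform a walk}

The transcripts of a KRP form a rooted tree with transition probabilities, which we call its {\it transcript tree}.

\begin{Thm}[Secure KRPs encode walks]
\label{thm:walk}
From a polyhedral set $S\subset\mathbb R^n$ and a point $q^0\in\mathbb Q^n$ one can compute a network with the following properties.
\begin{enumerate}
\item If there is a walk from $q^0$ to $S$, the network has a secure KRP. If the walk is finite, so is the KRP.
\item The transcript tree of every secure KRP on the network can be given positions that make it a walk from $q^0$ to $S$.
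\end{enumerate}
\end{Thm}

Section \ref{sec:proof1} contains the proof.

As an illustration, take the four-point configuration $S=\{(-1,0),(1,-1),(2,1),(0,2)\}$ familiar from the theory of bi-convexity \cite{AH}, and $q^0=(0,0)$.
A walk can circle the unit square, leaving for $S$ with probability $1/2$ at each corner.
There is no finite walk, because no two points of $S$ agree in either coordinate.
Thus some network has a secure KRP but no finite one.

\subsection{The length of the discussion has no computable bound}

It is undecidable whether a two-counter machine halts when started with both counters at zero \cite{Minsky}.
We recall the model in Section \ref{sec:codes}.

\begin{Thm}[Secure KRPs encode halting]
\label{thm:machine}
From a two-counter machine $M$ one can compute a network with the following properties.
\begin{enumerate}
\item If $M$ halts, the network has a finite secure KRP.
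\item If the network has a secure KRP, finite or not, then $M$ halts.
Moreover, if $T$ is the running time of $M$, every secure KRP makes at least $2^T$ announcements with probability at least $0.99$.
\end{enumerate}
\end{Thm}

The proof is in Section \ref{sec:proof2}.
An announcement may be of any length, so item 2) bounds the amount of interaction.

QKD networks are often analyzed against an adversary who captures relay nodes and thereby wiretaps all their edges \cite{KFT}.
The next theorem, proved in Section \ref{sec:proof3}, covers this case as well.

\begin{Thm}[One user pair suffices]
\label{thm:single}
Theorems \ref{thm:walk} and \ref{thm:machine} also hold for networks with a single user pair that wants a key of $\ell$ bits, where $\ell$ is computed together with the network.
With one pair or with many, the graph can be taken to be simple, and each wiretap set to be the set of all edges at certain relay nodes.
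\end{Thm}

\subsection{The advantage of the KRP over SNC is undecidable}
\label{sec:crl}

In the conventional SNC of Ref. \cite{KFT} there is no public channel.
Each edge carries one bit once, in a direction and an order chosen by the designer.
One user of each pair must deliver a message to the other, without error and with perfect secrecy against ${\cal E}^{\rm adv}$.

\begin{Crl}[Undecidability]
\label{crl:undecidable}
The following hold for networks with many pairs and one-bit keys, and also for networks with one pair and a given key length.
\begin{enumerate}
\item It is undecidable whether a network has a secure KRP, and whether it has a finite one.
\item No computable function of $|E|$ bounds the infimum of the expected number of announcements of secure KRPs, over the networks that have one.
\item It is undecidable whether a network has a secure KRP but no secure conventional SNC scheme.
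\end{enumerate}
\end{Crl}

\begin{proof}
Item 1) follows from Theorems \ref{thm:machine} and \ref{thm:single}.
A function as in item 2) would give a computable bound on $0.99\cdot 2^T$, and so would decide the halting problem.

For item 3), we note that the existence of a secure SNC scheme is decidable.
There are finitely many choices of directions and order.
For each choice, a scheme is described by finitely many real numbers, namely the conditional probabilities of what a node sends or outputs, given its messages and the bits that it has sent and received so far.
Correctness and secrecy are polynomial conditions on these numbers, and the solvability of such conditions is decidable \cite{Tarski}.
A secure SNC scheme yields a secure KRP by one-time pad encryption \cite[Theorem 1]{KFT}.
So an algorithm for item 3) would give one for item 1).
\end{proof}

\section{Proof of Theorem \ref{thm:walk}}
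\label{sec:proof1}

We pass through an intermediate task, in which the nodes must output bits with prescribed relations.

\subsection{Definition of specifications}

\begin{Dfn}[Specification]
A specification consists of a connected graph $H$, finitely many binary variables, each owned by a node of $H$, and finitely many constraints of the following types.
Here $x_J$ and $x_{J'}$ denote lists of distinct variables.
\begin{itemize}
\item $\Unif(x_J|x_{J'})$: The list $x_J$ is uniform on $\{0,1\}^J$ and independent of $x_{J'}$. We write $\Unif(x_J)$ if $J'$ is empty.
\item $\Size_\ell(x_J)$, for $\ell\ge1$ and variables with the same owner: The list $x_J$ takes at most $2^\ell$ values.
\item $\Eq(x,x')$, for two distinct variables: $x\doteq x'$.
\end{itemize}
A solution is a discussion on $H$ after which each node outputs its variables, such that, given any complete transcript, every variable is uniform and all constraints hold.
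\end{Dfn}

No constraint is affected by adding constants to the variables.

\subsection{Proof of Theorem \ref{thm:walk}}

The theorem is the composition of two lemmas.

\begin{Lmm}[Networks enforce specifications]
\label{lmm:network}
From a specification one can compute a network such that:
\begin{enumerate}
\item Every solution yields a secure KRP, which is finite if the solution is.
\item Every secure KRP yields a solution with the same transcript tree.
\end{enumerate}
\end{Lmm}

\begin{Lmm}[Specifications enforce walks]
\label{lmm:spec}
From $S$ and $q^0$ one can compute a specification such that:
\begin{enumerate}
\item Every walk from $q^0$ to $S$ yields a solution, which is finite if the walk is.
\item The transcript tree of every solution can be given positions that make it a walk from $q^0$ to $S$.
\end{enumerate}
\end{Lmm}

We prove Lemma \ref{lmm:network} in Section \ref{sec:network}.
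We then build arithmetic out of the three constraints (Section \ref{sec:gates}), describe the specification (Section \ref{sec:description}), and prove Lemma \ref{lmm:spec} (Sections \ref{sec:complete} and \ref{sec:sound}).

\subsection{Proof of Lemma \ref{lmm:network}}
\label{sec:network}

\subsubsection{Construction of the network}
We enlarge $H$ as follows.
For each variable $x$, add a node $v_x$, joined to the owner of $x$ by one edge $e_x$.
For each constraint $\Size_\ell(x_J)$, add a {\it size node}, joined to the owner of $x_J$ by $\ell$ parallel edges.

Next we list some pairs of nodes, called {\it links}:
\begin{itemize}
\item $v_x$ and the owner of $x$, for each variable $x$. We denote the index of this link by $i(x)$.
\item $v_x$ and $v_{x'}$, for each constraint $\Eq(x,x')$.
\item $v_x$ and the size node, for each constraint $\Size_\ell(x_J)$ and each $x$ in $x_J$.
\end{itemize}
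For each link $i$, add a user pair $(u_i^1,u_i^2)$.
Join $u_i^j$ to the $j$th node of the link by an edge $f_i^j$, and join the two users by an edge $d_i$.
Call the resulting graph $G$, and let $D$ be the set of the edges $d_i$.

The wiretap sets are $W_0=E\setminus D$, all singletons $\{d_i\}$, and, for each constraint $\Unif(x_J|x_{J'})$, the set
\begin{equation}
\{d_{i(x)}: x\text{ in }x_J\}\cup\{e_x: x\text{ in }x_{J'}\}.
\label{eq:wiretap}
\end{equation}

Both directions use the following observation.
\begin{itemize}
\item[($*$)] Let $k$ be uniform and independent of $(x_J,x_{J'})$.
Then $k$ is independent of $\bigl((k_{i(x)}\oplus x)_{x\text{ in }x_J},\,x_{J'}\bigr)$ if and only if $\Unif(x_J|x_{J'})$ holds.
\end{itemize}
Indeed, both conditions say that the distribution of $(x_J\oplus c,x_{J'})$ is the same for all constant vectors $c$.

\subsubsection{From a solution to a KRP}
Run the solution.
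Then make the following transmissions by announcing ciphertexts, with the local key of the edge as a one-time pad.
The owner of $x$ sends $x$ to $v_x$.
For each constraint $\Size_\ell(x_J)$, the owner numbers the values that $x_J$ can take given the transcript, and sends the number of the actual value to the size node.
Now both nodes of each link $i$ know a common uniform bit $\xi_i$, namely the variable of its first node; for an $\Eq$ link, the second node corrects by the known constant.
Both send $\xi_i$ to their users, who output $k_i=\xi_i\oplus r[d_i]$.

Every pad is used once.
Hence the ciphertexts do not change the distribution of the variables, and given the ciphertexts we have $r[e_x]\doteq x$.
The keys $r[D]$ have not been used in the discussion, so $k$ is uniform and independent of the variables and $r[W_0]$ taken together.
This gives secrecy against $W_0$.
Secrecy against $\{d_i\}$ holds because $\xi_i$ is uniform and independent of $k$.
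Secrecy against (\ref{eq:wiretap}) follows from ($*$).

\subsubsection{From a KRP to a solution}
Take a secure KRP and fix a complete transcript.
By Lemma \ref{lmm:cut}a), $k_i$ is a function of $(r[f_i^j],r[d_i])$ for each $j$.
Since $k_i$ is uniform given $r[W_0]$, this function is a bijection of $r[d_i]$ for each possible value of $r[f_i^j]$.
Hence $\xi_i:=k_i\oplus r[d_i]$ is a function of $r[f_i^j]$.
Secrecy against $\{d_i\}$ shows that $\xi_i$ is uniform, and so
\begin{equation}
\xi_i\doteq r[f_i^1]\doteq r[f_i^2].
\label{eq:xi}
\end{equation}

Moreover, $r[D]=k\oplus\xi$ is uniform given $r[W_0]$.
This holds for every complete transcript, so $r[D]$ is independent of the pair formed by the transcript and $r[W_0]$.
We may therefore replace $r[D]$ by zeros without changing the distribution of this pair.
The result is a discussion on $G-D$.

Apply Lemma \ref{lmm:cut}a) to this discussion, with $U$ consisting of $v_x$ and the users joined to it.
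Then $\partial U=\{e_x\}$.
By (\ref{eq:xi}), for every link $i$ that contains $v_x$, the uniform bit $\xi_i$ is a function of $r[e_x]$, and so $\xi_i\doteq r[e_x]$.
We define the value of the variable $x$ to be $r[e_x]$.
It is uniform, and the $\Eq$ constraints hold.
The same argument at a size node shows that $x_J$ is a function of $\ell$ local keys, so the $\Size$ constraints hold.
In the original KRP we have $r[d_{i(x)}]\doteq k_{i(x)}\oplus x$, so the $\Unif$ constraints follow from ($*$) and secrecy against $W_0$ and (\ref{eq:wiretap}).

Finally, in $G-D$ every added node belongs to a piece attached to a single node of $H$.
That node can play the whole piece, drawing its local keys privately.
This gives a solution on $H$ with the same transcript tree. \qed

\subsection{Gates, registers, and tests}
\label{sec:gates}

From now on $H$ consists of a {\it center} $o$, of $n$ disjoint triangles, and of edges between $o$ and the triangle nodes, called {\it spokes}.
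We introduce variables and spokes one after another.
A new variable $y$ is {\it fresh} if we impose $\Unif(y|\text{all earlier variables})$.

\subsubsection{Gates}
All variables of a gate have the same owner.
The {\it XOR gate} on $x,x'$ introduces an output $x''$, with the constraint $\Size_2(x,x',x'')$ and with $\Unif$ on each two of the three variables.
These constraints make $x''$ a function of $(x,x')$ that is bijective in each argument.
So they hold if and only if $(x,x')$ is uniform and $x''\doteq x\oplus x'$.

The three types of constraints can also force a nonlinear relation.

\begin{Lmm}[Selector]
\label{lmm:selector}
There is a gate on two variables $p,p'$ that introduces a fresh variable $\sigma$, an output $w=\Sel(p,p')$, and auxiliary variables, with the following properties.
\begin{enumerate}
\item Its constraints imply that $w\doteq p$ given one value of $\sigma$, and $w\doteq p'$ given the other.
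\item If $(p,p')$ is uniform and $c,c'$ are any constants, the owner can satisfy the constraints with a private coin $\sigma$, so that $w=p\oplus c$ for $\sigma=0$ and $w=p'\oplus c'$ for $\sigma=1$.
\end{enumerate}
\end{Lmm}

The proof is in the Appendix.

\subsubsection{Registers}
A {\it register} is a pair $(x,x')$ of variables with the same owner.
Given a complete transcript, its {\it value} is $|\Ex[\hat x\hat x']|\in[0,1]$.
The constraints $\Unif(x,x')$ and $\Eq(x,x')$ give registers with the values $0$ and $1$.
The owner of two new unconstrained variables can give them any value by using private coins.
For $a,b,c\in[0,1]$ we write
\begin{equation}
R(a,b,c)\quad\text{if}\quad 2c\in\{a+b,\ |a-b|\},
\end{equation}
that is, if $\pm a\pm b\pm 2c=0$ for some choice of signs.

\begin{Lmm}[Test]
\label{lmm:test}
Let $v$ be a triangle node.
Take three existing registers, not necessarily distinct, each owned by $v$ or by $o$, and let $\kappa_1,\kappa_2,\kappa_3$ be their values.
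One can add three spokes between $v$ and $o$, together with variables and constraints, so that:
\begin{enumerate}
\item Each new spoke has its own fresh variable $y$ at $o$, and a variable $y'$ at $v$ with $\Eq(y,y')$.
\item The constraints imply $R(\kappa_1,\kappa_2,\kappa_3)$.
\item If $R(\kappa_1,\kappa_2,\kappa_3)$ holds, and the three new local keys are jointly uniform and independent of the earlier variables, then $v$ and $o$ can satisfy the new constraints without announcements.
\end{enumerate}
\end{Lmm}

\begin{proof}
Introduce $y_l,y_l'$ for $l=1,2,3$ as in item 1).
Let $(x_l,x_l')$ be the $l$th register.
At its owner, two XOR gates add first $x_l$ and then $x_l'$ to the owner's copy of $y_l$.
The other node takes its copy of $y_l$ unchanged.
Call the resulting variables $p_l$ at $v$ and $p_l'$ at $o$, and add a fresh variable $p_4'$ at $o$.
By freshness,
\begin{equation}
\Ex[\hat p_l\hat p_l']=\pm\kappa_l,\qquad \Ex[\hat p_l\hat p_{l'}']=0\quad(l\ne l').
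\label{eq:corr}
\end{equation}
Now introduce
\begin{align}
F&=\Sel(\Sel(p_1,p_2),p_3),\nonumber\\
F'&=\Sel(\Sel(p_1',p_2'),\Sel(p_3',p_4')),
\end{align}
and impose $\Unif(F,F')$.
For uniform bits this means $\Ex[\hat F\hat F']=0$.
The five variables $\sigma$ are jointly uniform and independent of all the $p_l$ and $p_l'$.
Averaging $\hat F\hat F'$ over them gives
\[
\tfrac14(\pm\hat p_1\pm\hat p_2\pm2\hat p_3)\cdot\tfrac14(\pm\hat p_1'\pm\hat p_2'\pm\hat p_3'\pm\hat p_4')
\]
with constant signs.
By (\ref{eq:corr}),
\begin{equation}
16\,\Ex[\hat F\hat F']=\pm\kappa_1\pm\kappa_2\pm2\kappa_3,
\label{eq:test}
\end{equation}
which proves item 2).

For item 3), use the new local keys for the $y_l$ and $y_l'$, and private coins for the other fresh variables.
Then the two inputs of every gate above are jointly uniform.
By Lemma \ref{lmm:selector}, the signs in (\ref{eq:test}) can be chosen freely.
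A suitable choice depends only on the transcript, so both nodes know it.
\end{proof}

\begin{Lmm}[Polyhedral conditions]
\label{lmm:poly}
Take $m$ registers owned by triangle nodes, and a polyhedral set $Q\subset[0,1]^m$.
One can compute a list of tests, involving auxiliary registers at $o$, whose relations can be satisfied by some auxiliary values if and only if the vector of the $m$ values lies in $Q$.
\end{Lmm}

\begin{proof}
We name registers by their values.
When all three registers of a test are at $o$, any triangle node serves as $v$.

The relations $R(a,0,h)$ and $R(a',0,h)$ say that $a=a'=2h$, so we can copy all values to $o$.
The relation $R(1,0,h)$ gives the constant $1/2$.
The relation $R(1,1,b)$ says that $b\in\{0,1\}$.
The relation $R(a,\bar a,1/2)$ says that $\bar a=1-a$, since $|a-\bar a|=1$ also implies $a+\bar a=1$.

Next, $R(a,b,c)$ and $R(1-a,1-b,1-c)$ together say that $2c=a+b$.
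Indeed, if both held with $2c\ne a+b$, we would have $2c=|a-b|=2-2c$.
Then $|a-b|=1$ and $2c=1=a+b$, a contradiction.

A linear inequality with rational coefficients can be written as a comparison between two sums of $2^d$ terms each, where the terms are registers, possibly repeated, or constants $0$ and $1$.
Repeated averaging gives the two means $A$ and $B$.
We have $A\le B$ if and only if $(A+s)/2=(B+0)/2$ for some $s\in[0,1]$.
So we can impose any such inequality.

For a union of polytopes, introduce $b_t\in\{0,1\}$ for the $t$th polytope, and impose $\sum_tb_t\ge1$.
Impose each inequality of the $t$th polytope with an added slack $C(1-b_t)$, where $C$ is large enough to make it vacuous on $[0,1]^m$ when $b_t=0$.
\end{proof}

\subsection{Description of the specification}
\label{sec:description}

Translations and dilations take walks to walks.
We may therefore assume that
\begin{equation}
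q^0=(\tfrac38,\dots,\tfrac38),\qquad S\subset[\tfrac13,\tfrac25]^n.
\end{equation}

We describe triangle $j$, suppressing the index $j$ where possible.
Its nodes are $v_1,v_2,v_3$, and $e_l$ is the edge opposite to $v_l$.
For each $l$, introduce one variable at each end of $e_l$ and impose $\Eq$ on the two.
We denote either of them by $z_l$.
These variables, for all triangles, come before all others.
Put
\begin{equation}
a_1=z_2\oplus z_3,\quad a_2=z_1\oplus z_3,\quad a_3=z_1\oplus z_2.
\label{eq:parities}
\end{equation}
The two variables at $v_l$ form a register with the value $\kappa_{j,l}=|\Ex[\hat a_l]|$.

At $v_3$, introduce a fresh variable $t$, obtain $t'\doteq(t\oplus z_1)\oplus z_2$ by two XOR gates, and impose
\begin{equation}
\Unif(z_3|t,t').
\label{eq:triple}
\end{equation}

Finally, use Lemmas \ref{lmm:test} and \ref{lmm:poly} to require that there be a point $q\in S$ with
\begin{equation}
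\kappa_{j,1}=\kappa_{j,2}=\tfrac45(1-q_j),\quad \kappa_{j,3}=1-2q_j\quad\text{for all }j.
\label{eq:kappa}
\end{equation}
The spokes of $H$ are those added by these tests.
Every triangle node receives some, so $H$ is connected.

The vector $a=(a_1,a_2,a_3)$ takes the values $000$, $110$, $011$, $101$.
For $\rho\in[\frac13,\frac25]$, let $P(\rho)$ be the distribution that gives them the probabilities
\begin{equation}
\tfrac9{10}(1-\rho),\quad\tfrac1{10}(1-\rho),\quad\tfrac12\rho,\quad\tfrac12\rho.
\end{equation}
Under $P(q_j)$, the three means $\Ex[\hat a_l]$ are exactly the numbers in (\ref{eq:kappa}).

\subsection{Proof of Lemma \ref{lmm:spec}, item 1)}
\label{sec:complete}

In each triangle, $v_1$ and $v_2$ draw private bits $b_1$ and $b_2$, each equal to $1$ with probability $1/4$.
They announce
\[
m_1=r[e_2]\oplus r[e_3]\oplus b_1,\qquad m_2=r[e_1]\oplus r[e_3]\oplus b_2.
\]
The nodes set $z_1=r[e_1]\oplus m_2$, $z_2=r[e_2]\oplus m_1$, and $z_3=r[e_3]$.
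Given these announcements, $a=(b_1,b_2,b_1\oplus b_2)$ has the distribution $P(3/8)$, and $z_3$ is uniform and independent of $a$.

The nodes now follow the walk, by the splitting method of Aumann and Maschler \cite{AM}.
The positions form a bounded martingale that ends in $S$, so they all lie in $[\frac13,\frac25]^n$.
Suppose that the walk is at $q$, and that it next changes $q_j$ to $q_j^{(m)}$ with probability $\lambda_m$.
Node $v_3$ of triangle $j$, which knows $a_3$, announces $m$ with probability
\[
\lambda_m\frac{q_j^{(m)}}{q_j}\ \text{ if }a_3=1,\qquad
\lambda_m\frac{1-q_j^{(m)}}{1-q_j}\ \text{ if }a_3=0.
\]
By induction and Bayes' rule, $m$ has probability $\lambda_m$, the triangles remain independent, and $a$ has the distribution $P(q_j^{(m)})$ afterwards.
Also $z_3$ remains uniform and independent of $a$.

At a leaf, therefore, the $z_l$ are uniform and (\ref{eq:kappa}) holds.
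A private coin $t$ satisfies (\ref{eq:triple}).
The center gives the auxiliary registers suitable values.
The spokes have not been used, so the tests can be satisfied in order by Lemma \ref{lmm:test}. \qed

\subsection{Proof of Lemma \ref{lmm:spec}, item 2)}
\label{sec:sound}

The constraints speak only of the variables, and a solution might try to use the spokes to coordinate the triangles.
We first show that the distribution of the local keys themselves is forced.

\begin{Lmm}[Local keys at the end of the discussion]
\label{lmm:leaf}
Fix a complete transcript of a solution, and let $q\in S$ be the point in (\ref{eq:kappa}).
The local keys on the spokes are jointly uniform, and the three local keys of each triangle are independent of all other local keys.
In triangle $j$, after constants are added to the three keys, their parities (\ref{eq:parities}) have the distribution $P(q_j)$, and their distribution is invariant under flipping all three.
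\end{Lmm}

\begin{proof}
Consider triangle $j$.
Each $z_l$ is uniform, and (\ref{eq:triple}) gives $\Ex[\hat z_1\hat z_2\hat z_3]=0$.
So $z=(z_1,z_2,z_3)$ has the distribution
\begin{equation}
\tfrac18(1+\gamma_1\hat a_1+\gamma_2\hat a_2+\gamma_3\hat a_3),\qquad|\gamma_l|=\kappa_{j,l}.
\label{eq:fourier}
\end{equation}
By adding constants to $z_1$ and $z_2$ we can make $\gamma_1,\gamma_2\ge0$.
Since $q_j\le2/5$, we have $\sum_l\kappa_{j,l}=(13-18q_j)/5>1$.
If $\gamma_3$ were negative, (\ref{eq:fourier}) would be negative at $a=110$.
Hence $\gamma_l=\kappa_{j,l}$ for all $l$.
Thus $a$ has the distribution $P(q_j)$, the distribution of $z$ is invariant under flipping all three bits, and $z$ takes all eight values.

Let $A=\{e_1,e_2,e_3\}$, let $B$ be the set of spokes at this triangle, and let $y$ be the list of their fresh variables.
By freshness, $y$ is uniform and independent of $z$.
It is known both inside the triangle and at $o$, so it is a function of $r[B]$ by Lemma \ref{lmm:cut}a).
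Both lists have $|B|$ bits, so this function is a bijection.

Again by Lemma \ref{lmm:cut}a), $z_l$ is a function of $r[\partial v]$ for either end $v$ of $e_l$.
Hence $(z,y)$ is a function of $r[A\cup B]$.
As $(z,y)$ takes all $2^{3+|B|}$ values, so does $r[A\cup B]$.
The two expressions for $z_l$ therefore agree for all values of their arguments.
Their only common argument is $r[e_l]$, and it follows that $z_l\doteq r[e_l]$.

Consequently $r[A]$ is independent of $r[B]$.
By Lemma \ref{lmm:cut} for the set of the three nodes, it is independent of all other local keys.
Finally, the fresh variables of all spokes of $H$ are jointly uniform, and they are a bijective function of the spoke keys.
\end{proof}

\subsubsection{An announcement affects only one triangle}
Let $P_\tau$ be the distribution of the local keys of $H$ given a transcript $\tau$.
If $\tau$ is complete, Lemma \ref{lmm:leaf} shows that $P_\tau$ is strictly positive, and invariant under flipping any spoke key or all three keys of any triangle.
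Every other $P_\tau$ is a mixture of these distributions, and so has the same properties.

Suppose that $v$ announces $m$ after $\tau$.
The ratio
\begin{equation}
\frac{P_{\tau m}(r)}{P_\tau(r)}=\frac{\Pr[m|\tau,r]}{\Pr[m|\tau]}
\label{eq:ratio}
\end{equation}
is invariant under those flips, and by Lemma \ref{lmm:cut}b) it depends only on $r[\partial v]$.
If $v=o$, it is therefore equal to $1$.
If $v$ is a triangle node, it depends only on the parity of the two triangle keys at $v$.
Starting from the uniform distribution, we see by induction that the triangles are independent under every $P_\tau$, and that an announcement changes only the distribution of the speaker's triangle.

\subsubsection{A martingale for each triangle}
For a strictly positive distribution $P=(P_1,\dots,P_4)$ of the parities of three local keys, put
\begin{equation}
\mu(P)=\sqrt{P_1P_2P_3P_4}\,\Bigl(\frac1{P_1}+\frac1{P_2}+\frac1{P_3}+\frac1{P_4}\Bigr).
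\end{equation}
This is symmetric in the four entries, so it is unaffected by adding constants to the keys.

Whichever node of the triangle speaks, (\ref{eq:ratio}) multiplies two of the entries, say $P_1$ and $P_2$, by a number $s_m$, and the other two by a number $t_m$.
The new value of $\mu$ is
\[
\sqrt{P_1P_2P_3P_4}\,\Bigl[t_m\Bigl(\frac1{P_1}+\frac1{P_2}\Bigr)+s_m\Bigl(\frac1{P_3}+\frac1{P_4}\Bigr)\Bigr].
\]
By (\ref{eq:ratio}), both $s_m$ and $t_m$ have mean $1$ under $\Pr[m|\tau]$.
So the mean of the new value equals the old value.

Give $\tau$ the position whose $j$th coordinate is $(15\mu_j-9)/16$, where $\mu_j$ is the value of $\mu$ for triangle $j$ under $P_\tau$.
At the root $\mu_j=1$, so the position is $q^0$.
Since
\[
\mu(P(\rho))=\frac{3\rho(1-\rho)}{20}\Bigl(\frac{100}{9(1-\rho)}+\frac4\rho\Bigr)=\frac{9+16\rho}{15},
\]
a complete transcript has the position $q\in S$ of Lemma \ref{lmm:leaf}.
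All parity probabilities are at least $3/50$ at complete transcripts, and hence at all transcripts, so the positions are bounded.
Thus the transcript tree is a walk. \qed

\section{Proof of Theorem \ref{thm:machine}}
\label{sec:proof2}

By Theorem \ref{thm:walk}, it suffices to prove the following.

\begin{Lmm}[A target that forces long walks]
\label{lmm:target}
From $M$ one can compute a polyhedral set $S\subset\mathbb R^{19}$ and a point $q^0\in\mathbb Q^{19}$ such that:
\begin{enumerate}
\item If $M$ halts, there is a finite walk from $q^0$ to $S$.
\item If there is a walk from $q^0$ to $S$, then $M$ halts. If $T$ is its running time, the walk takes at least $2^T$ steps with probability at least $0.99$.
\end{enumerate}
\end{Lmm}

The walk will keep two blocks of coordinates, and alternately overwrite each with the machine configuration that follows the one in the other.
At the start it chooses a number $\varepsilon$, and must then travel a unit distance in steps of size at most $\varepsilon$.
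This forces $\varepsilon>0$.
The same number serves as a clock, which doubles at every step of $M$ and may not exceed $1$.

\subsection{Description of the set $S$}
\label{sec:codes}

\subsubsection{Codes of configurations}
The machine has states $0,\dots,N$ and counters $n_1,n_2\ge0$.
It starts in state $1$ with both counters zero, and it halts on reaching state $0$.
Each other state has one instruction.
It either increments a counter and moves to a specified state, or tests a counter, decrements it if it is positive, and moves to a state that depends on the outcome.

The {\it code} of the configuration $(s,n_1,n_2)$ with {\it clock} $\varepsilon\in[0,1]$ is
\[
\zeta=\bigl(s/(N+1),\,2^{-n_1},\,2^{-n_2},\,\varepsilon\bigr).
\]
Put $\zeta^*=(1,1,1,1)$.
We define a polyhedral relation $\zeta\to\zeta'$ on $[0,1]^4$.
It holds when $\zeta=\zeta^*$ and $\zeta'$ is the code of the initial configuration with any clock.
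For each branch of each instruction, from state $s$ to state $s'$, it also holds when
\begin{itemize}
\item $\zeta_1=s/(N+1)$, $\zeta_1'=s'/(N+1)$, and $\zeta_4'=2\zeta_4$;
\item the coordinate $l$ of the counter involved satisfies $\zeta_l'=\zeta_l/2$ for an increment, $\zeta_l'=2\zeta_l$ for a decrement, and $\zeta_l'=\zeta_l=1$ for the zero branch;
\item the coordinate of the other counter is unchanged.
\end{itemize}
If $\zeta$ is a code and $\zeta\to\zeta'$, then $\zeta'$ is the code of the next configuration, with the clock doubled.

\subsubsection{Coordinates}
The $19$ coordinates are two {\it blocks} $X,Y\in\mathbb R^8$ and three {\it controls} $c_1,c_2,c_3$.
We put $c_{i+3}=1-c_i$ and read indices modulo $6$.
Thus $c_{i-1},c_i,c_{i+1}$ always depend on three different coordinates.

Let $\Delta=\{(\zeta,\zeta):\zeta\in[0,1]^4\}$, and identify $(\zeta,\zeta)$ with $\zeta$.
The set $\Delta$ is convex, and no two of its points differ in exactly one coordinate.
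Let $\gap(Y)$ be the largest coordinate of $Y$ minus the second largest, counted with multiplicity.
It vanishes on $\Delta$.
We write $\mathbf 2=(2,\dots,2)$ and fix $L=10^4$.

\subsubsection{Target and starting point}
There are six {\it phases}.
Phase 1 raises $Y$, phase 2 lowers it, and phase 3 checks it.
Define
\begin{align*}
D_1&=\{X\in\Delta,\ Y\in[-L,2]^8,\ \gap(Y)\le X_4\},\\
D_2&=\{X\in\Delta,\ Y\in[0,L+2]^8\},\\
D_3&=\{X,Y\in\Delta,\ X\to Y\},
\end{align*}
\[
g_1=\prod_{l=1}^8(L+Y_l),\quad g_2=\prod_{l=1}^8(L+2-Y_l),\quad g_3=Y_1.
\]
Let $D_1'=D_1\cap\{Y=\mathbf 2\}$, $D_2'=D_2$, and $D_3'=D_3$.
For $i=4,5,6$, obtain $D_i,D_i',g_i$ from $D_{i-3},D_{i-3}',g_{i-3}$ by exchanging $X$ and $Y$.

Let $S_i$ consist of the points with $c_{i-1}=1$ and $c_{i+1}=0$ that satisfy one of the following:
\begin{itemize}
\item $c_i=0$, $(X,Y)\in D_i$, and $g_i=0$;
\item $c_i=-L$ and $(X,Y)\in D_i'$.
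\end{itemize}
The conditions on $\gap$ and on $g_i$ are finite disjunctions of linear conditions, so $S=S_1\cup\dots\cup S_6$ is polyhedral.
The point $q^0$ has $c_1=c_2=c_3=0$ and $X=Y=\zeta^*$.

\subsection{Proof of Lemma \ref{lmm:target}, item 1)}

Let $M$ halt after $T$ steps.
Then $\zeta^*\to\zeta^{(0)}\to\dots\to\zeta^{(T)}$, where $\zeta^{(t)}$ is the code of the $t$th configuration with clock $2^{t-T}$.

Every step of our walk has two outcomes, on opposite sides of the current position, so their probabilities are determined.
One outcome is a leaf, called the {\it exit}, and the walk continues from the other.
Phase 1 begins with $c_6=1$, $c_1=c_2=0$, $Y\in\Delta$, and $X$ equal to a term of the above sequence other than the last.
\begin{enumerate}
\item While $Y\ne\mathbf 2$, take a smallest coordinate $Y_l$ and move it to $\min(Y_l+X_4,2)$, with exit at $Y_l=-L$.
Both outcomes preserve $\gap(Y)\le X_4$.
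Since $X_4>0$, this ends after finitely many steps.
Then move $c_1$ to $1$, with exit at $-L$.
\item Move each $Y_l$ in turn down to its value in the next term of the sequence, with exit at $Y_l=L+2$.
Then move $c_2$ to $1$, with exit at $-L$.
\item If $Y=\zeta^{(T)}$, the position is in $S_3$ and the walk ends.
Otherwise move $c_3$ to $1$, with exit at $-L$.
\end{enumerate}
Phases 4 to 6 are the same with $X$ and $Y$ exchanged and with the controls $c_4,c_5,c_6$, after which phase 1 begins again.
All exits of phase $i$ lie in $S_i$, and the tree is finite. \qed

\subsection{Proof of Lemma \ref{lmm:target}, item 2)}

Take any walk from $q^0$ to $S$.
We identify vertices with their positions when evaluating functions.

Call a function {\it admissible} if it is continuous, nonnegative, and convex in each coordinate separately.
A product of admissible functions of disjoint sets of coordinates is admissible; such products are a standard tool for separately convex hulls \cite{MP}.
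By Jensen's inequality, an admissible function $f$ is a bounded submartingale along the walk.
So if we start at a vertex $\nu$ and stop at a random vertex $\nu'$, by any stopping rule that stops at leaves, then
\begin{equation}
f(\nu)\le\Ex[f(\nu')].
\label{eq:stop}
\end{equation}
In particular, an admissible function that vanishes on $S$ vanishes at every vertex.
We write $x_+=\max(x,0)$.

\subsubsection{The region of a phase}
Put
\[
O_i=\{c_{i-1}>0,\ c_i<1\}.
\]
On $S_l$ we have $c_l,c_{l+1},c_{l+2}\le0$ and $c_{l+3},c_{l+4},c_{l+5}\ge1$.
Hence $S\cap O_i=S_i$.
Call a block {\it frozen in phase $i$} if $D_i$ confines it to $\Delta$.

\begin{Lmm}
\label{lmm:region}
The following hold at every vertex in $O_i$.
\begin{itemize}
\item[a)] $c_{i-1}\le1$, $c_{i+1}=0$, and $(X,Y)\in\conv D_i$.
\item[b)] A step to another vertex in $O_i$ does not change a frozen block.
\item[c)] If $i=3$ or $6$, then $(X,Y)\in D_i$.
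\item[d)] If $i=4$, then $\gap(X)\le Y_4$, and $c_4<0$ implies $X=\mathbf 2$.
\end{itemize}
\end{Lmm}

\begin{proof}
The admissible functions
\[
(c_{i-1}-1)_+(1-c_i)_+,\qquad (c_3)_+(-c_4)_+\|X-\mathbf 2\|
\]
vanish on $S$.
This gives the first claim of a) and the second claim of d).

Now let $h$ be an admissible function of $(c_{i+1},X,Y)$ that is positive at a vertex $\nu\in O_i$.
Apply (\ref{eq:stop}) to $(c_{i-1})_+(1-c_i)_+h$, stopping at a leaf or on leaving $O_i$.
We obtain:
\begin{itemize}
\item[($**$)] Some path from $\nu$ stays in $O_i$ and ends at a leaf in $S_i$ where $h>0$.
\end{itemize}
The distance from $(c_{i+1},X,Y)$ to $\{0\}\times\conv D_i$ is admissible and vanishes on $S_i$.
By ($**$) it vanishes at $\nu$, which completes a).
So frozen blocks lie in $\Delta$, and b) follows because a step changes at most one coordinate.
For c), both blocks are frozen, and we apply ($**$) with $h=1$.

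It remains to bound the gap.
Let $\varepsilon$ be the value of $Y_4$ at $\nu\in O_4$, and suppose that $\gap(X)>\varepsilon$ there.
Then for some $l$ and $\theta$ we have $X_l>\theta$, and $X_{l'}<\theta-\varepsilon$ for all $l'\ne l$.
Apply ($**$) with
\[
h=(X_l-\theta)_+\prod_{l'\ne l}(\theta-\varepsilon-X_{l'})_+,
\]
where $\theta$ and $\varepsilon$ are constants.
We get a leaf in $S_4$ with $\gap(X)>\varepsilon$, at which $Y_4=\varepsilon$ by b).
This contradicts the definition of $D_4$.
\end{proof}

\subsubsection{Passing from one phase to the next}
We say that phase 1 {\it starts} at the root.
Suppose that phase $i$ starts at a vertex $\nu$, where $c_{i-1}=1$ and $c_i=0$.
Follow the walk to the first vertex $\nu'$ that is a leaf or lies outside $O_i$.
The phase {\it succeeds} if $c_i\ge1$ at $\nu'$.

In case of success, the last step has changed only $c_i$.
By Lemma \ref{lmm:region}, at $\nu'$ we then have $c_{i-1}\le1$, $c_{i+1}=0$, and $(X,Y)\in\conv D_i$, and the frozen blocks are the same as at $\nu$.
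Thus $\nu'\in O_{i+1}$, and item a) for $O_{i+1}$ gives $c_i=1$.
We say that phase $i+1$ starts at $\nu'$.

To estimate the probability of success, use the admissible function
\[
f=(c_{i-1})_+(L+c_i)_+|g_i|.
\]
If the phase fails, then either $c_{i-1}\le0$ at $\nu'$, or $\nu'$ is a leaf in $S_i$.
In both cases $f(\nu')=0$.
Therefore (\ref{eq:stop}) gives
\begin{equation}
L\,|g_i(\nu)|\le(L+1)\,\Ex\bigl[\,|g_i(\nu')|\,\mathbf 1_{\rm success}\bigr].
\label{eq:success}
\end{equation}

At the start of phase 1 or 4, both blocks lie in $\Delta$.
At the start of phase $i=2$ or $5$, the blocks lie in $\conv D_{i-1}\cap\conv D_i$.
In these four cases all their coordinates are in $[0,2]$, so $g_i(\nu)\ge L^8$, whereas $|g_i|\le(L+2)^8$ on $\conv D_i$.
In phases 3 and 6 both blocks are frozen, so $g_i(\nu')=g_i(\nu)$ in case of success.
By (\ref{eq:success}), every phase that starts succeeds with probability at least
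\begin{equation}
\bigl(L/(L+2)\bigr)^9,
\label{eq:bound}
\end{equation}
except for a phase 3 or 6 that starts with $g_i=0$.

\subsubsection{The walk is long}
The block $X=\zeta^*$ is frozen in the first three phases.
When the third starts, Lemma \ref{lmm:region}c) shows that $Y$ is the code of the initial configuration with some clock $\varepsilon$, and so $g_3>0$.
By (\ref{eq:bound}), the first four phases all succeed with probability at least
\[
\bigl(L/(L+2)\bigr)^{36}\ge1-72/(L+2)>0.99.
\]

Fix any path along which they succeed, and let $\varepsilon$ be its clock.
During phase 4 we have $Y_4=\varepsilon$.
Consider the first step of this phase that changes $c_4$.
It leaves a vertex with $c_4=0$, so some child of this vertex has $c_4<0$.
That child lies in $O_4$, and Lemma \ref{lmm:region}d) shows that $X=\mathbf 2$ before the step.

Thus the largest coordinate of $X$ rises from $1$ to $2$ while the path stays in $O_4$.
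After any step, the second largest coordinate is at most the previous largest one.
Since $\gap(X)\le\varepsilon$, a step raises the largest coordinate by at most $\varepsilon$.
Hence $\varepsilon>0$, and the path has at least $1/\varepsilon$ steps.

\subsubsection{The machine halts}
By (\ref{eq:bound}), we can extend the path through further successful phases, unless a phase 3 or 6 starts with $g_i=0$.
The block $Y$ is frozen in phases 3 to 6, and the block $X$ in phases 6, 1, 2, and 3.
By Lemma \ref{lmm:region}c), the blocks checked at the successive starts of phases 3 and 6 are therefore the codes of the successive configurations of $M$, with clocks $\varepsilon,2\varepsilon,4\varepsilon,\dots$.
Clocks are at most $1$ and $\varepsilon>0$, so the extension must stop.
At that point $g_i=0$, which means that the configuration is in the halting state.

So $M$ halts, and its running time satisfies $2^T\varepsilon\le1$.
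Every path along which the first four phases succeed thus has at least $2^T$ steps. \qed

\section{Proof of Theorem \ref{thm:single}}
\label{sec:proof3}

We modify the network of Section \ref{sec:network} in two ways.
For each, we show that a secure KRP extends to the new network with a bounded number of extra public bits, and that a secure KRP on the new network yields one on the old network with the same transcript tree.

\subsection{One user pair}

We merge the pairs, in the spirit of Huang et al. \cite{HHLK}.
Add two nodes $u^1,u^2$, and join $u^j$ to every $u_i^j$ by one edge.
The wiretap sets are unchanged.
The only users are now $u^1$ and $u^2$, and they want a key of $\ell=n_{\rm pair}$ bits.
Given a secure KRP on the old network, each $u_i^j$ forwards $k_i$ to $u^j$ with a one-time pad.

Conversely, take a secure KRP on the new network, and let $b^j\in\{0,1\}^\ell$ be the local keys at $u^j$.
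Given a complete transcript, the uniform $\ell$-bit key is a function of $b^j$ by Lemma \ref{lmm:cut}a), and this function must be a bijection.
So $b^j$ is uniform and independent of $r[W]$ for every wiretap set $W$, and $b^2=\Phi(b^1)$ for some bijection $\Phi$.

By mixing, $b^j$ is uniform given any incomplete transcript as well.
With Bayes' rule and Lemma \ref{lmm:cut}b), this shows that the distribution of an announcement of $u^j$, given the transcript and all local keys, does not depend on the keys.

We now define a discussion on the old network.
Node $u_i^j$ draws $b_i^j$ privately.
Every old node draws its announcements from their original conditional distributions given the transcript and its original local keys.
Any fixed node draws the announcements of $u^1$ and $u^2$.
The joint distribution of the transcript, the old local keys, and $b^1,b^2$ is unchanged.

Fix a complete transcript, and apply Lemma \ref{lmm:cut} to this discussion with $U=\{u_i^1,u_i^2\}$.
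Given $r[\partial U]$, the pair $(b_i^1,b_i^2)$ is independent of the other bits of $b^1$.
Since $\partial U\subset W_0$, the vector $b^1$ is still uniform under this conditioning.
Hence the $i$th bit of $\Phi(b^1)$ depends only on $b_i^1$, and so $b_i^2\doteq b_i^1$.
Both users of pair $i$ can therefore output $b_i^1$, which gives a secure KRP on the old network.

\subsection{Simple graphs and captured relays}

Put a new relay node in the middle of every edge.
Replace each wiretap set by the set of all edges at the midpoints of its edges.
The graph is now simple.

A secure KRP carries over if each midpoint first announces the parity of its two local keys.
The ends then share the first of these keys, and capturing the midpoint reveals just that key.
Conversely, one end of each old edge can play the midpoint, drawing the key between itself and the midpoint privately.
The adversary then sees no more than on the subdivided network. \qed

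\section{Summary and outlook}

We asked how much public discussion a perfectly secure one-shot KRP can need, and showed that the amount has no computable bound, even for one user pair with a key of a given length.
The reason is that suitable wiretap sets force the nodes to leave their local keys with prescribed real-valued correlations, and these can be adjusted only one at a time.
As a result, the existence of a secure scheme, which is decidable for SNC, becomes undecidable when public channels are added.

Our wiretap sets are tailored to the reduction.
We do not know whether the problem remains undecidable when no edge is wiretapped, or when the adversary may wiretap any set of a given size.
The key length in Theorem \ref{thm:single} grows with the machine, and the case of one pair with a two-bit key is open.
The proof also uses exact agreement and perfect secrecy, and we make no claim about protocols that tolerate a fixed positive error.

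\appendix
\section*{Proof of Lemma \ref{lmm:selector}}

All arithmetic here is over $\mathbb F_2$.
Let $x_1=p$, let $x_2=\sigma$ be fresh, and let $x_3$ be the output of the XOR gate on $p,p'$.
Put $x=(x_1,x_2,x_3)$.
Introduce $w=(w_1,w_2,w_3)$, with the constraints $\Unif(x)$, $\Unif(w)$, and $\Size_3(x,w)$.
By XOR gates, obtain variables equal up to constants to $\alpha\cdot x$ and $\beta\cdot w$, for all nonzero $\alpha,\beta\in\mathbb F_2^3$.
Impose
\begin{equation}
\Unif(\beta\cdot w\,|\,\alpha\cdot x)\quad\text{whenever }\alpha\cdot\beta=0.
\label{eq:sel}
\end{equation}
The output of the gate is $w_1$.

{\it Proof of item 1).}
The constraints make $w$ a function of the uniform vector $x$.
A function $\mathbb F_2^3\to\mathbb F_2$ takes the value $1$ an even number of times if and only if its reduced polynomial has no term $x_1x_2x_3$.
Since each $w_j$ is uniform, there is a matrix $B$ with
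\[
w_j=B_{1j}x_2x_3+B_{2j}x_1x_3+B_{3j}x_1x_2+(\text{affine in }x).
\]
The coefficient of $x_1x_2x_3$ in $(\alpha\cdot x)(\beta\cdot w)$ is $\alpha^{\mathsf T}B\beta$.
For $\alpha,\beta$ as in (\ref{eq:sel}), this product equals $1$ at exactly two points, so $\alpha^{\mathsf T}B\beta=0$.
Taking two different unit vectors shows that $B$ is diagonal.
Taking $\alpha=\beta$ of weight two shows that the diagonal entries are equal.
So $B$ is zero or the identity.

Suppose that $B=0$, so that $w=Ax+c$ for a matrix $A$.
The polynomial $\beta^{\mathsf T}A\beta$ has degree at most two, so it has an even number of zeros, and hence a zero $\beta\ne0$.
Put $\alpha=A^{\mathsf T}\beta$.
Then $\alpha\cdot\beta=0$ and $\beta\cdot w\doteq\alpha\cdot x$.
Also $\alpha\ne0$, because $\beta\cdot w$ is uniform.
This contradicts (\ref{eq:sel}).

Hence $w_1=x_2x_3+(\text{affine in }x)$.
If $x_1$ did not occur, $w_1$ would equal $1$ at two or six points.
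As $w_1$ is uniform,
\[
w_1=x_1+(x_2+c_2)(x_3+c_3)+c_1
\]
for some constants.
Thus $w_1\doteq p$ given $\sigma=c_2$, and $w_1\doteq p'$ given the other value of $\sigma$.

{\it Proof of item 2).}
We use Daemen's map $\chi$ on three bits \cite{Daemen},
\[
w_i(x)=x_i+(x_{i+1}+1)x_{i+2},
\]
with indices modulo $3$.
Expanding, we find for $\beta\ne0$ that
\[
\beta\cdot\bigl(w(x+\beta)+w(x)\bigr)=1+\prod_{i=1}^3(1+\beta_i)=1,
\]
because the terms containing $x$ cancel in pairs.
So translation by $\beta$ flips $\beta\cdot w$, and it preserves $\alpha\cdot x$ when $\alpha\cdot\beta=0$.
This proves (\ref{eq:sel}).
It also shows that every nonzero linear combination of the $w_i$ is uniform, so $w$ is uniform and the XOR gates can be satisfied.

The constraints are unaffected by adding constants, so the owner may apply the map to $(p+c,\ \sigma+1,\ p+p'+c+c')$ in place of $x$.
Then $w_1=p+c+\sigma(p+p'+c+c')$, as required. \qed

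\end{document}
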